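\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\vm}{v_{\max}}

\begin{document}

\title{Markovian relaxation, statistical length and the number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far a probability distribution can travel in the Fisher metric while it relaxes.
For every Markov jump process with $N$ states and time-independent rates, we prove that the statistical length of the entire relaxation is at most $C(N-1)$, where $C$ is a universal constant.
The linear growth is optimal, although the constant given by our proof is very large.
Under detailed balance, we determine the optimal constant, which is $\pi$.
Detailed balance also limits the length covered between times $t_1$ and $t_2$ to $\sqrt{2(N-1)\ln(t_2/t_1)}$, whereas a driven ring covers a length of order $N$ between some time $t$ and $2t$.
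The bounds survive any time-independent coarse-graining, and so turn snapshots of an observed relaxation into lower bounds on the number of hidden states.
\end{abstract}

\maketitle

\section{Introduction}

The statistical length of a path of probability distributions measures how many distinguishable distributions lie along it \cite{Woo81}.
It entered thermodynamics as a description of slowly driven systems \cite{Cro07} and has since been applied to arbitrary stochastic dynamics, with time as the parameter of the path \cite{Ito18,ID20,Nic20}.
The speed along the path is then the square root of the temporal Fisher information.
Ito and Dechant \cite{ID20} showed that this speed limits the rate of change of every observable, and that it never increases during a Markovian relaxation.
They also proposed an observed increase as a test for hidden variables.

A relaxing system thus slows down, but how far does it get?
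Monotonicity leaves this open: free Brownian motion slows down and still covers an infinite length.
A finite dimension does not settle it either.
A weakly damped spiral in the triangle of three-state distributions solves a linear equation and can be arbitrarily long.
In a master equation, the rates may differ by any number of orders of magnitude, and the distribution may oscillate on each of the resulting time scales.
The question is whether the length can be bounded uniformly over all such rates, and how the bound grows with the number of states.

Earlier upper bounds involve the duration and the details of the process.
The Fisher information is at most $\mathcal{A}(t)/t^2$ and at most $\Sigma(t)/(2t^2)$, where $\mathcal{A}$ and $\Sigma$ are the accumulated activity and entropy production \cite{Has23,NH25}.
The corresponding bounds on the length diverge at long times.
Euclidean path lengths of gradient flows have been bounded in terms of the dimension \cite{Gup19}.
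A master equation with detailed balance is such a flow, but the relevant flat metric agrees with the Fisher metric only near equilibrium.
The number of states is known to limit the sharpness of a single oscillating mode \cite{DD46,BS17}.
Baumann and Linnhoff-Popien \cite{BL26} recently proved that it also limits the number of sharp modes, and used this to count hidden states.
These results concern complex eigenvalues and do not control amplitudes or non-oscillatory motion.

Our first main result is that every relaxation of an $N$-state jump process with time-independent rates has length at most $C(N-1)$, with $C$ universal.
There is no assumption on the network, the values of the rates or the initial state.
To our knowledge, no bound of this order was known even for the length measured in total variation.
The proof assigns the states to time scales and shows that they cannot be used again and again to produce motion on different scales.
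It gives the correct growth with $N$, but with the impractical constant $C=4\times10^{10}$.

Our second main result concerns detailed balance.
Here the supremum of the length is exactly $\pi(N-1)$.
Moreover, covering a length of order $N$ between two times requires the ratio of these times to be exponentially large in $N$, while a ratio of two suffices for a driven ring.
For this part we use a known representation of reversible dynamics by a pure birth process \cite{MW79,DM09,Fil09,Mic10}.
Both results complement the test of Ref.~\cite{ID20} with lower bounds on the number of hidden states, which apply even if the observed Fisher information is monotonic.

\section{Statistical length of relaxation processes} \label{sec-general}

We consider $N\geq2$ states with time-independent rates $W_{ij}\geq0$ for jumps from $j$ to $i\neq j$.
The occupation probabilities obey
\begin{align}
\dot p(t)=\G p(t),\qquad \G_{ij}=W_{ij}\ \ (i\neq j),\qquad \G_{jj}=-\sum_{i\neq j}W_{ij}. \label{master}
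\end{align}
We exclude the trivial case $\G=0$.
The Fisher information, the intrinsic speed and the statistical length are
\begin{align}
I(t)=\sum_i\frac{\dot p_i(t)^2}{p_i(t)},\qquad v_I(t)=\sqrt{I(t)},\qquad \Len(t_1,t_2)=\int_{t_1}^{t_2}dt\ v_I(t).
\end{align}
For $t>0$, each $p_i(t)$ is either always positive or identically zero, and we omit states of the second kind from the sum.
Let $\vm(t)$ be the supremum of $v_I(t)$ over all initial distributions.

Our first main result is that every generator of the form \eqref{master} satisfies
\begin{align}
\Len(0,\infty)\leq\int_0^\infty dt\ \vm(t)\leq C\,(N-1),\qquad C=4\times10^{10}. \label{main}
\end{align}
The bound holds even if the preparation is optimized separately for each observation time.
The examples of Section~\ref{sec-examples} show that its order in $N$ cannot be improved.

For an observable $r$, the Cram\'er-Rao speed limit reads $|d_t\av{r}_t|\leq\av{\Delta r^2}_t^{1/2}v_I(t)$ \cite{ID20}.
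Equation~\eqref{main} therefore also bounds the sum of all rises and falls of an average,
\begin{align}
\int_0^\infty dt\ \big|d_t\av{r}_t\big|\leq C\,(N-1)\qquad\text{if } |r_i|\leq1 \text{ for all } i.
\end{align}

The proof of Eq.~\eqref{main} is given in Appendices~\ref{app-count} to \ref{app-sum}.
It uses two auxiliary quantities.
The first is the largest speed in the $\ell^1$ norm.
Writing $\|x\|=\sum_i|x_i|$ for vectors and $\|A\|=\max_j\sum_i|A_{ij}|$ for matrices, we set
\begin{align}
b(T)=\|\G e^{T\G}\|,\qquad \ell(T)=T\,b(T).
\end{align}
One can think of $\ell(T)$ as the distance that can be covered on the time scale $T$.
Stochastic matrices have norm one, so $b$ is positive and non-increasing, and
\begin{align}
\|\G^ke^{t\G}\|\leq b(T)^k\qquad\text{for } t\geq kT. \label{derivatives}
\end{align}
The Fisher information is sensitive to small probabilities, but it is still controlled by $b$ at an earlier time (Appendix~\ref{app-fisher}):
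\begin{align}
T^2\vm(t)^2\leq2\ell(T)+8\ell(T)^2\qquad\text{for } t\geq4T. \label{fisher-tv}
\end{align}

The second quantity counts the states that operate at a given rate $\kappa>0$.
The stochastic matrix $R=\kappa(\kappa-\G)^{-1}$ describes the evolution over an exponentially distributed time of mean $1/\kappa$.
We define
\begin{align}
M=\kappa\,\partial_\kappa R=R-R^2=-\frac{\G R^2}{\kappa},\qquad
n(\kappa)=\operatorname{tr}M=\sum_{a=1}^m\frac{\kappa\lambda_a}{(\kappa+\lambda_a)^2}. \label{def-n}
\end{align}
Here $\lambda_1,\ldots,\lambda_m$, with $m\leq N-1$, are the nonzero eigenvalues of $-\G$, counted with algebraic multiplicity.
They have positive real parts by Gershgorin's theorem.
The function $n$ is non-negative and obeys the sum rule $\int_0^\infty n(\kappa)\,d\kappa/\kappa=m$.
It is known as the variance of the number of trees in a random spanning forest \cite{AG13}.

The central step relates the two quantities (Appendix~\ref{app-drift}):
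\begin{align}
\frac{b(3T)}{b(T)}\leq\frac{2}{\ell(T)}+6\left(\frac{n(\kappa_T)}{\ell(T)}\right)^{1/4},\qquad \kappa_T=\frac{\ell(T)^2}{T}. \label{central}
\end{align}
Suppose that $\ell$ is large and that the speed does not drop much between $T$ and $3T$.
Then the number of states operating at the rate $\kappa_T$ must be at least of order $\ell$.
This rate is much higher than the frequency $\ell/T$ of the visible motion.
For example, a ring of $N$ states with unit rates rotates with a frequency of order $1/N$ for a time of order $N^2$, so that $\kappa_T$ is of the order of the microscopic rate.
Several times $T$ may share the same $\kappa_T$, but their distances $\ell=\sqrt{\kappa_TT}$ then form a geometric series.
Summing over all time scales therefore uses each state only a bounded number of times.

\section{Relaxation with detailed balance} \label{sec-db}

We now assume that $W_{ij}p^{\rm eq}_j=W_{ji}p^{\rm eq}_i$ for some strictly positive distribution $p^{\rm eq}$.
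The initial state may be arbitrarily far from equilibrium.
Our second main result consists of the two bounds
\begin{align}
\int_0^\infty dt\ \vm(t)&\leq\pi(N-1), \label{db-length}\\
\int_0^\infty dt\ t\,\vm(t)^2&\leq2(N-1), \label{db-action}
\end{align}
which we prove in Appendix~\ref{app-db}.
The constant in the first is optimal for every $N$, and the constant in the second cannot be lowered below one (Section~\ref{sec-examples}).

Equation~\eqref{db-length} has a simple geometric meaning.
The shortest distance between two distributions is the Bhattacharyya angle
\begin{align}
\Lambda(p,p')=2\arccos\sum_i\sqrt{p_ip_i'},
\end{align}
whose largest value is $\pi$.
A relaxation with detailed balance can thus cover at most $N-1$ diameters of the space of distributions.
The reason is that it is a coarse-grained image of a pure birth process.
In spherical coordinates, the distribution of that process is described by at most $N-1$ angles, and each of them moves in one direction only.

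Applying the Cauchy-Schwarz inequality to Eq.~\eqref{db-action} gives, for $0<t_1<t_2$,
\begin{align}
\Len(t_1,t_2)^2\leq2(N-1)\ln\frac{t_2}{t_1}. \label{db-window}
\end{align}
This is a speed limit that contains no rates or other kinetic parameters.
In particular, a length $cN$ requires $t_2/t_1\geq e^{c^2N/2}$.
Equation~\eqref{db-action} also shows that the thermodynamic cost of Refs.~\cite{Ito18,ID20} that remains after time $t$, namely $\frac12\int_t^\infty ds\,I(s)$, is at most $(N-1)/t$.

\section{Examples} \label{sec-examples}

\subsection{Chain with separated time scales}

Take states $0,\ldots,N-1$ with $W_{k,k-1}=\epsilon^k$ and $W_{k-1,k}=\epsilon^N$ for $1\leq k\leq N-1$, where $0<\epsilon<1$, and start in state $0$.
Like any linear chain with positive rates, this one satisfies detailed balance.
Let $t_k=\epsilon^{-k-1/2}$.
The probability of any backward jump before $t_{N-1}$ is at most $\sqrt\epsilon$.
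With the backward jumps removed, the mean time to reach $k$ is at most $k\epsilon^{-k}$, so the probability of not having reached $k$ by $t_k$ is at most $k\sqrt\epsilon$.
The probability of having passed $k$ by then is at most $\epsilon^{k+1}t_k=\sqrt\epsilon$.
Hence $p_k(t_k)\to1$ as $\epsilon\to0$, and
\begin{align}
\Len(0,\infty)\geq\sum_{k=1}^{N-1}\Lambda\big(p(t_{k-1}),p(t_k)\big)\longrightarrow\pi(N-1).
\end{align}
This proves that Eq.~\eqref{db-length} is optimal, and that Eq.~\eqref{main} cannot hold with $C<\pi$.

\subsection{Chain with equal rates}

Now let all forward rates equal one and all backward rates equal $\epsilon$, again starting in state $0$.
At $\epsilon=0$, we have $p_k(t)=e^{-t}t^k/k!$ for $k\leq N-2$, and so
\begin{align}
\int_0^\infty dt\ tI(t)\geq\sum_{k=0}^{N-2}\int_0^\infty dt\ \frac{e^{-t}t^{k-1}}{k!}(k-t)^2=N-1.
\end{align}
By Fatou's lemma, the lower limit of the integral as $\epsilon\to0$ is also at least $N-1$.
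Thus Eq.~\eqref{db-action} is optimal within a factor of two.

\subsection{Driven ring} \label{sec-ring}

Consider $N\geq3$ states on a ring, with jumps $j\to j+1$ at unit rate, starting at $j=0$.
With $\zeta=e^{2\pi\mathrm{i}/N}$, the average of $\zeta^j$ is
\begin{align}
z(t)=e^{(\zeta-1)t}=e^{-\gamma t+\mathrm{i}\omega t},\qquad \gamma=2\sin^2\frac{\pi}{N},\qquad \omega=\sin\frac{2\pi}{N}.
\end{align}
Since $\dot z=\sum_j(\zeta^j-z)\dot p_j$, the Cauchy-Schwarz inequality gives $|\dot z|^2\leq(1-|z|^2)I$.
Using $|\zeta-1|=\gamma/\sin(\pi/N)\geq N\gamma/\pi$, we obtain
\begin{align}
v_I(t)\geq\frac{N}{\pi}\frac{\gamma e^{-\gamma t}}{\sqrt{1-e^{-2\gamma t}}},\qquad
\Len(t_1,t_2)\geq\frac{N}{\pi}\Big(\arcsin e^{-\gamma t_1}-\arcsin e^{-\gamma t_2}\Big).
\end{align}
The total length is at least $N/2$, so linear growth does not require widely separated rates.
If $e^{-\gamma t}=1/\sqrt2$, then $\Len(t,2t)\geq N/12$.
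We also find $\int_0^\infty dt\,tI(t)\geq N^2/24$.
Equations~\eqref{db-action} and \eqref{db-window} therefore fail without detailed balance, by a factor of order $N$.

\section{Counting hidden states} \label{sec-hidden}

Suppose that we only observe an output $y$ with distribution $P(y,t)=\sum_iO(y|i)p_i(t)$.
The conditional distribution $O$ is time-independent and otherwise arbitrary.
It may merge states or add measurement noise, and $y$ may be continuous.
Such a map cannot increase the Fisher information, because
\begin{align}
\frac{\big(\sum_iO(y|i)\dot p_i\big)^2}{\sum_iO(y|i)p_i}\leq\sum_iO(y|i)\frac{\dot p_i^2}{p_i}. \label{processing}
\end{align}

Take snapshots at times $0<t_0<t_1<\dots<t_K$, and let $\Lambda_k$ be the Bhattacharyya angle between the output distributions at $t_{k-1}$ and $t_k$.
Then $\Lambda_k\leq\int_{t_{k-1}}^{t_k}dt\,\vm$, and therefore $\Lambda_k^2\leq\ln(t_k/t_{k-1})\int_{t_{k-1}}^{t_k}dt\,t\vm^2$.
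Any hidden jump process with time-independent rates must consequently have
\begin{align}
N\geq1+\frac1C\sum_{k=1}^K\Lambda_k. \label{hidden-general}
\end{align}
If the hidden process satisfies detailed balance, then
\begin{align}
N\geq1+\max\left(\frac1\pi\sum_{k=1}^K\Lambda_k,\ \sum_{k=1}^K\frac{\Lambda_k^2}{2\ln(t_k/t_{k-1})}\right). \label{hidden-db}
\end{align}
These bounds need no time derivatives and no fit of exponentials.
If each snapshot is known to within an angle $\eta$, then each $\Lambda_k$ is known to within $2\eta$.

As a first application, consider free Brownian motion from a point, whose Fisher information is monotonic.
The angle between its distributions at $t$ and $4t$ is $2\arccos(2/\sqrt5)>0.92$.
A jump model that reproduces it to within $\eta<0.46$ at the times $t_0,4t_0,\ldots,4^Kt_0$ needs at least $1+(0.92-2\eta)K/C$ states, and $C$ can be replaced by $\pi$ under detailed balance.
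No choice of rates or readout avoids this logarithmic growth with the time window.

As a second application, suppose that an observable with $|r|\leq1$ is measured at times $\tau,2\tau,\ldots,K\tau$, and that consecutive averages differ by at least $a$.
The Cram\'er-Rao bound along the geodesic shows that each angle is at least $a$.
Since $\ln[k/(k-1)]\leq1/(k-1)$, a model with detailed balance needs
\begin{align}
N\geq1+\frac{a^2}{4}K(K-1)
\end{align}
states.
In contrast, a driven ring with $N=11K$ produces such a signal with $a=2/e$.
To see this, take $r_j=\cos(2\pi j/N)$ and $\tau=\pi/\omega$ in Section~\ref{sec-ring}.
Then $\av{r}_{k\tau}=(-1)^ke^{-\gamma k\tau}$, and $\gamma K\tau=\pi K\tan(\pi/N)\leq\pi\tan(\pi/11)<1$.
Imitating $K$ regular beats of fixed amplitude thus takes at least of order $K^2$ states with detailed balance, while of order $K$ states suffice with driving.

\section{Discussion}

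The longest relaxation available to an $N$-state jump process has a statistical length of order $N$, with or without detailed balance.
Nonconservative driving does not change this order.
It does change how quickly the length can be covered, reducing the required ratio of times from exponential in $N$ to a constant.
If $N$ is known, a violation of Eq.~\eqref{hidden-db} certifies that detailed balance is broken.
This complements the signature found by Auconi and Ito \cite{AI26}, which applies close to the steady state.

We have not determined the optimal constant for general rates.
It lies between $\pi$ and $4\times10^{10}$, so Eq.~\eqref{hidden-general} is at present a statement about scaling, whereas Eq.~\eqref{hidden-db} can be applied to data.
We know of no jump process whose length exceeds $\pi(N-1)$.
Whether one exists remains open.

\appendix

\section{Counting states by their rates} \label{app-count}

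We first show that the matrix $M$ of Eq.~\eqref{def-n} satisfies
\begin{align}
\sum_iM_{ij}=0,\qquad M_{ii}\geq0,\qquad M_{ij}\leq M_{ii}. \label{M-properties}
\end{align}
The first relation holds because $R$ and $R^2$ are both stochastic.

Let $H_{ij}(\kappa)$ be the probability that the process started in $j$ visits $i$ before an independent exponential time of rate $\kappa$, with $H_{ii}=1$.
It lies in $[0,1]$.
As the Laplace transform of a first-passage distribution, it is non-increasing in $\kappa$.
The strong Markov property and the lack of memory of the exponential time give $R_{ij}=H_{ij}R_{ii}\leq R_{ii}$.
Hence
\begin{align}
M_{ii}=R_{ii}-\sum_jR_{ij}R_{ji}\geq R_{ii}\Big(1-\sum_jR_{ji}\Big)=0,\qquad
M_{ij}=H_{ij}M_{ii}+\kappa R_{ii}\,\partial_\kappa H_{ij}\leq M_{ii}.
\end{align}
This proves Eq.~\eqref{M-properties}.

The positive entries in any column of $M$ thus add up to at most $n(\kappa)$, and so $\|M\|\leq2n(\kappa)$.
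From $\G=-M(\kappa-\G)^2/\kappa$ and Eq.~\eqref{derivatives}, we get $b(3T)\leq2n(\kappa)[\kappa+b(T)]^2/\kappa$.
Choosing $\kappa=1/T$ yields
\begin{align}
\ell(3T)\leq6\,[1+\ell(T)]^2\,n(1/T). \label{small}
\end{align}
We will use this estimate when $\ell$ is small and Eq.~\eqref{central} when it is large.

\section{Drift, fluctuations and the number of states} \label{app-drift}

\subsection{An inequality at fixed rate}

Fix $\kappa>0$, a probability vector $p$ and a real function $f$ on the states.
Define
\begin{align}
q=-Mp,\qquad \mu=\sum_if_iq_i,\qquad \sigma^2=\sum_{i,j}|M_{ij}|\,p_j\,(f_i-f_j)^2.
\end{align}
We claim that
\begin{align}
\mu^4\leq8\,\sigma^4\,\|q\|\,n(\kappa). \label{drift}
\end{align}
In words, a drift with small fluctuations requires many states.
This is in the spirit of the bound of Aldous and Shepp on first-passage times \cite{AS87}, but it counts only the states that operate at the rate $\kappa$.

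Replacing $f$ by $-f$ if necessary, we may assume $\mu\geq0$.
Consider the flow across a level $x\in\mathbb{R}$,
\begin{align}
J(x)=\sum_{i:f_i>x}q_i=\sum_jp_jJ_j(x),\qquad
J_j(x)=-\sum_{i:f_i>x}M_{ij}=\sum_{i:f_i\leq x}M_{ij}.
\end{align}
Since $\sum_iq_i=0$, we have $\int dx\,J(x)=\mu$ and $J(x)\leq\|q\|/2$.
For $\delta>0$, introduce the non-negative functions
\begin{align}
\rho(x)=\sum_{j:|f_j-x|\leq\delta}p_j,\qquad \nu(x)=\sum_{i:\,x-2\delta<f_i\leq x}M_{ii}.
\end{align}
Their integrals over $x$ are $2\delta$ and $2\delta\,n(\kappa)$, respectively.
The two expressions for $J_j$, together with $M_{ij}\leq M_{ii}$, give
\begin{align}
J_j(x)\leq
\begin{cases}
\sum_{i:f_i\leq x}|M_{ij}| & \text{if } x<f_j-\delta,\\[2pt]
\nu(x)+\sum_{i:f_i\leq x-2\delta}|M_{ij}| & \text{if } |x-f_j|\leq\delta,\\[2pt]
\sum_{i:f_i>x}|M_{ij}| & \text{if } x>f_j+\delta.
\end{cases} \label{cases}
\end{align}

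Fix a pair $i,j$ and write $s=|f_i-f_j|$.
If $f_i>f_j$, the term $|M_{ij}|$ occurs only in the third case, for $f_j+\delta<x<f_i$.
If $f_i\leq f_j$, it occurs only in the first case, for $f_i\leq x<f_j-\delta$, or in the second, where $f_i+2\delta\leq x\leq f_j+\delta$.
Either way, it occurs on a set of levels of measure at most $2\max(s-\delta,0)\leq s^2/(2\delta)$.
Averaging Eq.~\eqref{cases} with the weights $p_j$ therefore gives $J\leq\rho\nu+E$, where $E(x)\geq0$ and $\int dx\,E\leq\sigma^2/(2\delta)$.

Combining the two upper bounds on $J$, we find
\begin{align}
J\leq\min\Big(\tfrac12\|q\|,\,\rho\nu\Big)+E\leq\sqrt{\tfrac12\|q\|\,\rho\nu}+E.
\end{align}
We integrate over $x$ and apply the Cauchy-Schwarz inequality to $\sqrt{\rho\nu}$, which gives
\begin{align}
\mu\leq\delta\sqrt{2\|q\|\,n(\kappa)}+\frac{\sigma^2}{2\delta}.
\end{align}
Taking the infimum over $\delta$ yields $\mu^2\leq2\sigma^2\sqrt{2\|q\|n(\kappa)}$, which is Eq.~\eqref{drift}.

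\subsection{Proof of Eq.~\eqref{central}}

Fix $T>0$ and abbreviate $B=b(T)$, $\ell=TB$ and $\kappa=\kappa_T=\ell B$.
By the definition of the norm, there are an initial distribution $p(0)$ and a vector $g$ with $|g_i|\leq1$ such that
\begin{align}
g^\top\G e^{3T\G}p(0)=b(3T).
\end{align}
Let $X_t$ be the jump process with this initial distribution, and set $g^{(u)}=e^{u\G^\top}g$.
Then $|g^{(u)}_i|\leq1$ and $|\partial_ug^{(u)}_i|\leq b(u)$.
For each $t\in[T,2T]$, we apply Eq.~\eqref{drift} with
\begin{align}
p=p(t),\qquad f=g^{(3T-t)}.
\end{align}
We estimate $\|q\|$, $\mu$ and $\sigma^2$ in turn.

Since $q=R^2\G p(t)/\kappa$ and $t\geq T$, we have
\begin{align}
\|q\|\leq B/\kappa=1/\ell. \label{est-q}
\end{align}

Next, $\kappa\mu=g^\top R^2\G e^{3T\G}p(0)$.
The identity $R^2-1=(R+1)R\G/\kappa$ and Eq.~\eqref{derivatives} show that this differs from $b(3T)$ by at most $2B^2/\kappa$.
Dividing by $B$, we obtain
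\begin{align}
\ell\mu\geq\frac{b(3T)}{B}-\frac2\ell. \label{est-mu}
\end{align}

Finally, $|M_{ij}|\leq(R+R^2)_{ij}$ and $R+R^2=\int_0^\infty du\,\kappa(1+\kappa u)e^{-\kappa u}e^{u\G}$, so
\begin{align}
\sigma^2\leq\int_0^\infty du\ \kappa(1+\kappa u)e^{-\kappa u}\,\big\langle[f(X_{t+u})-f(X_t)]^2\big\rangle. \label{sigma-integral}
\end{align}
We split the mean square into a conditional mean and a conditional variance.
Given $X_t=j$, the mean of $f(X_{t+u})$ is $g_j^{(3T-t+u)}$.
It differs from $f_j$ by at most $uB$, because $3T-t\geq T$.
The average conditional variance is $\Psi_u(t+u)-\Psi_u(t)$, where
\begin{align}
\Psi_u(s)=\big\langle g^{(3T+u-s)}(X_s)^2\big\rangle\in[0,1],\qquad 0\leq s\leq3T+u.
\end{align}
This difference telescopes when we integrate over $t$. For every $u\geq0$,
\begin{align}
\int_T^{2T}dt\ [\Psi_u(t+u)-\Psi_u(t)]=\int_{2T}^{2T+u}ds\ \Psi_u(s)-\int_T^{T+u}ds\ \Psi_u(s)\leq u.
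\end{align}
Averaging Eq.~\eqref{sigma-integral} over $t\in[T,2T]$, we conclude that for at least one such $t$,
\begin{align}
\sigma^2\leq\int_0^\infty du\ \kappa(1+\kappa u)e^{-\kappa u}\Big(\frac uT+u^2B^2\Big)=\frac{3}{\kappa T}+\frac{8B^2}{\kappa^2}=\frac{11}{\ell^2}. \label{est-sigma}
\end{align}

For this $t$, Eqs.~\eqref{drift}, \eqref{est-q} and \eqref{est-sigma} give $(\ell\mu)^4\leq968\,n(\kappa)/\ell$.
Since $968<6^4$, Eq.~\eqref{est-mu} now implies Eq.~\eqref{central}.

\section{Fisher information and the $\ell^1$ speed} \label{app-fisher}

To prove Eq.~\eqref{fisher-tv}, we use a local form of Glaeser's inequality for non-negative functions \cite{Gla63}.
Take any initial distribution and any $t\geq4T$.
Set $B=b(T)$ and $\tau=\min(T,1/B)$, and let $Y_i$ be the maximum of $|\ddot p_i|$ on $[t-\tau,t+\tau]$.

Expanding $p_i$ around $t$ in the direction in which it decreases gives
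\begin{align}
0\leq p_i(t)-u|\dot p_i(t)|+\tfrac12u^2Y_i,\qquad 0\leq u\leq\tau.
\end{align}
If $\dot p_i(t)\neq0$, we choose $u=\min(\tau,|\dot p_i|/Y_i)$, with $u=\tau$ when $Y_i=0$.
Then $p_i\geq u|\dot p_i|/2$, and hence
\begin{align}
\frac{\dot p_i^2}{p_i}\leq\frac{2|\dot p_i|}{\tau}+2Y_i.
\end{align}
This also holds trivially if $\dot p_i(t)=0$.

Since $t-\tau\geq3T$, Eq.~\eqref{derivatives} gives
\begin{align}
\sum_iY_i\leq\|\G^2p(t)\|+\int_{t-\tau}^{t+\tau}ds\ \|\G^3p(s)\|\leq B^2+2\tau B^3\leq3B^2.
\end{align}
Together with $\|\dot p(t)\|\leq B$ and $1/\tau\leq1/T+B$, this yields $I(t)\leq2B/T+8B^2$, which is Eq.~\eqref{fisher-tv}.

\section{Sum over time scales} \label{app-sum}

We now complete the proof of Eq.~\eqref{main}.
Fix a unit of time and write $\ell_k=\ell(3^k)$ and $\kappa_k=3^{-k}\ell_k^2$ for $k\in\mathbb{Z}$.
Throughout, $\alpha$ is either $1/2$ or $1$.

The sums $\sum_k\ell_k^\alpha$ are finite.
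For $k\to-\infty$, we have $\ell_k\leq3^k\|\G\|$.
For $k\to\infty$, the boundedness of $e^{t\G}$ rules out a nontrivial Jordan block at the eigenvalue zero, so $b(t)$ decays exponentially.

Since $\operatorname{Re}\lambda_a>0$, we have $|\kappa+\lambda_a|^2\geq\kappa^2+|\lambda_a|^2$, and therefore
\begin{align}
n(\kappa)\leq\bar n(\kappa)\equiv\sum_{a=1}^m\min\Big(\frac{\kappa}{|\lambda_a|},\frac{|\lambda_a|}{\kappa}\Big).
\end{align}
On the grid $\kappa=3^r$, each eigenvalue contributes two geometric series.
The subadditivity of $x^\alpha$ then gives
\begin{align}
\sum_{r\in\mathbb{Z}}\bar n(3^r)^\alpha\leq\frac{2m}{1-3^{-\alpha}}\leq
\begin{cases}3m & \text{if }\alpha=1,\\ 5m & \text{if }\alpha=1/2.\end{cases} \label{n-sum}
\end{align}

Let $S$ be the set of $k$ for which $\ell_k>40$ and $\ell_{k+1}>\frac34\ell_k$.
For $k\in S$ and $T=3^k$, the left-hand side of Eq.~\eqref{central} exceeds $1/4$, while $2/\ell_k<1/20$.
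Thus $(n(\kappa_k)/\ell_k)^{1/4}>1/30$, and so
\begin{align}
\ell_k\leq c_0\,\bar n(\kappa_k)\quad\text{for } k\in S,\qquad c_0=30^4.
\end{align}
We split $S$ into the sets $S_r$ on which $3^r\leq\kappa_k<3^{r+1}$.
For $k\in S_r$,
\begin{align}
3^{(r+k)/2}\leq\ell_k<3^{(r+k+1)/2},\qquad \ell_k\leq3c_0\,\bar n(3^r).
\end{align}
A nonempty $S_r$ therefore has a largest element $k^*$, and
\begin{align}
\sum_{k\in S_r}\ell_k\leq\frac{3^{(r+k^*+1)/2}}{1-3^{-1/2}}\leq5\,\ell_{k^*}\leq15c_0\,\bar n(3^r).
\end{align}
Summing over $r$ and using Eq.~\eqref{n-sum}, we find
\begin{align}
\sum_{k\in S}\ell_k\leq45c_0m. \label{S-sum}
\end{align}

If $k\in S$, the monotonicity of $b$ gives $\ell_{k+1}\leq3\ell_k$, and $3\ell_k>1$.
If $k\notin S$, then either $\ell_{k+1}\leq\frac34\ell_k$ or $\ell_k\leq40$.
In the last case, Eq.~\eqref{small} gives $\ell_{k+1}\leq6\cdot41^2\,\bar n(3^{-k})\leq c_0\bar n(3^{-k})$.
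For every $k$, we thus have
\begin{align}
\ell_{k+1}^\alpha\leq(3/4)^\alpha\ell_k^\alpha+c_0\,\bar n(3^{-k})^\alpha+3\ell_k\mathbf{1}_{k\in S}.
\end{align}
We sum over $k$, move the finite first term to the left and use $1-(3/4)^\alpha>1/8$.
Equations~\eqref{n-sum} and \eqref{S-sum} give
\begin{align}
\sum_k\ell_k^\alpha\leq8\,(5+135)\,c_0m<10^9m.
\end{align}

The intervals $[4\cdot3^k,12\cdot3^k)$ partition the positive time axis.
Applying Eq.~\eqref{fisher-tv} with $T=3^k$ on each of them, we arrive at
\begin{align}
\int_0^\infty dt\ \vm(t)\leq8\sum_k\Big(\sqrt{2\ell_k}+\sqrt8\,\ell_k\Big)\leq24\sqrt2\times10^9\,m<4\times10^{10}\,(N-1).
\end{align}

\section{Bounds under detailed balance} \label{app-db}

\subsection{Reduction to a birth process}

We use the following theorem of Micchelli and Willoughby (Theorem~3.2 of Ref.~\cite{MW79}).
Let $A$ be a real symmetric $N\times N$ matrix with non-negative entries and eigenvalues $\theta_1\leq\dots\leq\theta_N$, listed with multiplicity.
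Then $(A-\theta_1)\cdots(A-\theta_k)$ has non-negative entries for every $k<N$.

Under detailed balance, the matrix $A=c+D^{-1/2}\G D^{1/2}$, with $D=\operatorname{diag}(p^{\rm eq})$ and $c$ large, satisfies these assumptions.
In particular, $\G$ is diagonalizable with real eigenvalues, and we can order $\lambda_1\geq\dots\geq\lambda_m>0$.
By the theorem, the matrices
\begin{align}
Q_0=1,\qquad Q_k=\prod_{a=1}^k\Big(1+\frac{\G}{\lambda_a}\Big),\quad k=1,\ldots,m,
\end{align}
are non-negative.
Their columns sum to one, so they are stochastic.
They satisfy $\G Q_{k-1}=\lambda_k(Q_k-Q_{k-1})$ and $\G Q_m=0$.

Let $w_k(t)$ be the distribution of the pure birth process on $\{0,\ldots,m\}$ that starts at $0$ and jumps from $k-1$ to $k$ at rate $\lambda_k$.
Then
\begin{align}
e^{t\G}=\sum_{k=0}^mw_k(t)\,Q_k, \label{birth}
\end{align}
since both sides solve the same linear equation with the same initial value.
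This is the representation of Refs.~\cite{DM09,Fil09,Mic10}.
It expresses $p(t)$ as the image of $w(t)$ under the time-independent stochastic map $k\mapsto Q_kp(0)$.
The argument of Eq.~\eqref{processing} therefore gives
\begin{align}
\vm(t)^2\leq I_w(t)\equiv\sum_{k=0}^m\frac{\dot w_k^2}{w_k}. \label{birth-fisher}
\end{align}

\subsection{Proof of Eq.~\eqref{db-length}}

Let $F_k=\sum_{j\geq k}w_j$, and for $1\leq k\leq m$ let $h_k=F_k/F_{k-1}$.
For $t>0$, we have $0<h_k<1$.
We can sample from $w$ by tossing up to $m$ coins with success probabilities $h_1,h_2,\ldots$ and counting the successes before the first failure.
Coin $k$ is tossed with probability $F_{k-1}$.
The additivity of the Fisher information under conditioning then gives
\begin{align}
I_w=\sum_{k=1}^mF_{k-1}\frac{\dot h_k^2}{h_k(1-h_k)},\qquad\text{so that}\qquad
\sqrt{I_w}\leq\sum_{k=1}^m\frac{|\dot h_k|}{\sqrt{h_k(1-h_k)}}. \label{angles}
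\end{align}

It remains to show that each $h_k$ is non-decreasing.
Extend all $F_k$ by zero to negative times.
The equation $\dot F_k=\lambda_k(F_{k-1}-F_k)$ shows that $F_k$ is the convolution of $F_{k-1}$ with an exponential density.
The step function $F_0$ is log-concave, and convolutions of log-concave functions are log-concave \cite{Pre73}.
Hence every $F_k$ is log-concave.
For each $u\geq0$, the ratio $F_{k-1}(t-u)/F_{k-1}(t)$ is then non-decreasing in $t>0$, and so is
\begin{align}
h_k(t)=\int_0^\infty du\ \lambda_ke^{-\lambda_ku}\,\frac{F_{k-1}(t-u)}{F_{k-1}(t)}.
\end{align}
Each term in the second sum of Eq.~\eqref{angles} thus has a time integral of at most $\int_0^1dh/\sqrt{h(1-h)}=\pi$.
With Eq.~\eqref{birth-fisher} and $m\leq N-1$, this proves Eq.~\eqref{db-length}.

\subsection{Proof of Eq.~\eqref{db-action}}

Set $a_k=\dot w_k/w_k$, and let $j_k=\lambda_kw_{k-1}=\dot F_k$ be the flux from $k-1$ to $k$.
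Summation by parts and the formula for the derivative of the Fisher information in Ref.~\cite{ID20} give, respectively,
\begin{align}
I_w=\sum_{k=1}^mj_k(a_k-a_{k-1}),\qquad -\dot I_w=\sum_{k=1}^mj_k(a_k-a_{k-1})^2.
\end{align}
The Cauchy-Schwarz inequality yields $I_w^2\leq-\dot I_w\sum_kj_k$.
This is the analog of the relation between $\dot I$ and the entropy production rate in Ref.~\cite{ID20}, with the jump rate in place of the latter.
The birth process makes exactly $m$ jumps, so $\int_0^\infty dt\,\sum_kj_k=m$.

Equation~\eqref{fisher-tv}, applied to the birth process with $T=t/4$, shows that $I_w=O(1/t)$ as $t\to0$ and that $I_w$ decays exponentially as $t\to\infty$.
Thus $Z=\int_0^\infty dt\,tI_w$ is finite, and $t^2I_w$ vanishes at both ends.
A second use of the Cauchy-Schwarz inequality, followed by an integration by parts, gives
\begin{align}
Z^2\leq\Big(\int_0^\infty dt\ \sum_kj_k\Big)\Big(-\int_0^\infty dt\ t^2\dot I_w\Big)=2mZ.
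\end{align}
Hence $Z\leq2m\leq2(N-1)$, and Eq.~\eqref{db-action} follows from Eq.~\eqref{birth-fisher}.

\end{document}
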